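# Facets of the Robust Network Loading Polyhedron: A Short Proof by Proportional Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altın, Yaman and Pınar gave a spare-capacity condition under which a facet of the knapsack cover polyhedron of a cut is also a facet of the network loading polyhedron under hose uncertainty. The cut must have connected shores and a positive traffic requirement. We give a short proof of their theorem by splitting the traffic over the cut in proportion to the installed capacities. The theorem tacitly needs the inequality to be valid, which is automatic when all pairs of terminals on opposite shores communicate. In that case we also show that the spare-capacity condition is necessary, and that it excludes only the cut capacity constraint and the nonnegativity of edge capacities. When the requirement is taken to be the worst-case traffic across the cut, this characterization extends to every nonempty bounded demand polyhedron.

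**Keywords:** Network loading, hose model, robust network design, cutset polyhedra, facets, projection.

## 1 Introduction

Take a triangle on the nodes 1, 2, 3, where each node may exchange at most 5 units of traffic with the others and capacity comes in devices of size 3. The two edges at node 1 need at least two devices between them. Suppose that we install exactly two, equip the third edge generously, and divide the traffic of node 1 between its edges in proportion to their capacities. Wherever the two devices are placed, an edge that receives any is filled to at most 5/6 of its capacity. Thus a single rule gives a feasible routing and leaves room on every edge in use. These two facts suffice to prove that $y_{12}+y_{13}\ge 2$ defines a facet.

The example is an instance of the *Network Loading Problem (NLP)*, in which integer numbers of facilities are installed on the edges of a graph, under the *hose model* of uncertain demands [7, 8]. Altın, Yaman and Pınar [3] studied this problem after projecting out the flow variables. Their principal polyhedral result, Theorem 2 of [3], transfers facets from the integer knapsack cover polyhedron of a cut to the polyhedron of the whole problem. Combined with results of Yaman [15], it gives facet defining cutset inequalities for any number of facility types. Our numbering and comparisons refer to the June 2007 manuscript of [3].

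Transfer theorems for cuts and partitions with connected parts are also known for deterministic demands. We cite Agarwal [1] and Raack et al. [14], and refer to Atamtürk and Günlük [4] for a survey. For uncertain demands, Koster et al. [10] obtain cutset facets under budgeted uncertainty, whereas Mattia and Poss [12] obtain them in the space of the capacity variables for several routing schemes. We know of no other proof of the theorem of [3], whose polyhedron also contains the dual variables of the hose constraints.

The proof in [3] first shows that every sufficient installation on the cut extends to a feasible solution. For this it sets up a transportation system, applies Farkas' Lemma, and analyzes the multipliers by cases. It then eliminates the coefficients of the continuous variables with one construction for the edges off the cut and another for the edges on it.

Our main contribution is to replace the existence argument by a formula. The formula also shows which edges have spare capacity, so one perturbation handles all continuous variables, under a formally weaker hypothesis. The resulting proof (Propositions 4.1 and 5.1 and Theorem 1) uses no theorem of the alternative and no prior computation of the dimension of the polyhedron. Proportional splitting itself is folklore: it is the product solution of a transportation problem. From [3] we keep the idea of overequipping the edges off the cut and the standard indirect method for proving facets.

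Section 2 states the model and Section 3 recalls its projection. Section 4 specializes to hose demands. Section 5 proves the facet theorem and its converse, and also covers the single-edge theorem of [3]. Section 6 treats general demand polyhedra, and Section 7 concludes.

## 2 Problem Definition

We are given an undirected graph $G=(V,E)$, a nonempty set $Q$ of commodities $(s,t)$ with $s\ne t$, and a finite nonempty set $L$ of facility types with positive integer capacities $C^l$. All data are rational. The variable $y_e^l\in\mathbb Z_+$ counts the facilities of type $l$ on edge $e$, so the capacity of this edge is
$$c_e(y)=\sum_{l\in L}C^l y_e^l .$$
For $U\subset V$, we write $\delta(U)$ for the set of edges joining $U$ to $V\setminus U$.

The demand vector ranges over a nonempty bounded polyhedron $D=\{d\in\mathbb R_+^{Q}: Ad\le a\}$, where $A$ has $m$ rows. One routing must serve every $d\in D$. Dualizing the worst-case load of each edge $e$, with multipliers $\lambda^e\in\mathbb R^m_+$, gives the compact formulation of [2, 3]:
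$$f^{st}\ge 0\text{ is a unit flow from $s$ to $t$}\qquad \forall (s,t)\in Q, \tag{1}$$
$$f^{st}_{hk}+f^{st}_{kh}\le (A^{T}\lambda^e)_{st}\qquad \forall (s,t)\in Q,\ e=\{h,k\}\in E, \tag{2}$$
$$a^T\lambda^e\le c_e(y)\qquad\forall e\in E. \tag{3}$$

## 3 Eliminating the Flow Variables

The decomposition property of [3] is derived there from Farkas' Lemma and the extreme rays found by Mirchandani [13]. We record the standard direct argument.

**Proposition 3.1.** *For given $\lambda$, a vector $f$ satisfying (1) and (2) exists if and only if*
$$A^T\lambda^e\ge 0\qquad\forall e\in E, \tag{4}$$
$$\sum_{e\in\delta(U)}(A^T\lambda^e)_{st}\ge 1\qquad\forall (s,t)\in Q,\ U\subset V:\ s\in U,\ t\notin U. \tag{5}$$

*Proof.* No constraint involves the flows of two commodities. For each $(s,t)$ we therefore need a unit flow in an undirected graph with edge capacities $(A^T\lambda^e)_{st}$. By the max-flow min-cut theorem [9], it exists exactly when these capacities are nonnegative and every $s$–$t$ cut has capacity at least one. $\square$

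## 4 Network Loading in the Hose Model

Let $W$ be the set of *terminals*, that is, the endpoints of commodities. The hose model bounds the total demand entering or leaving each $s\in W$ by a number $b_s\ge0$. Then $(A^T\lambda^e)_{st}=\lambda^e_s+\lambda^e_t$, so (4) is redundant, and (3) and (5) become
$$\sum_{s\in W}b_s\lambda_s^e\le c_e(y)\qquad\forall e\in E, \tag{6}$$
$$\sum_{e\in\delta(U)}(\lambda_s^e+\lambda_t^e)\ge1\qquad\forall (s,t)\in Q,\ U\subset V:\ s\in U,\ t\notin U. \tag{7}$$
Let $F$ be the set of $(\lambda,y)\in\mathbb R_+^{W\times E}\times\mathbb Z_+^{E\times L}$ satisfying (6) and (7), and let $P=\operatorname{conv}(F)$. We write $F'$ and $P'=\operatorname{conv}(F')$ when the bounds $\lambda^e_s\le1$ are added. An edge has *spare capacity* at a point of $F$ if its inequality (6) is strict.

Fix $S\subset V$ and put $K=\delta(S)$. The sets $S$ and $V\setminus S$ are the *shores* of the cut, and a shore is *connected* if it induces a connected subgraph. Let
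$$b(U)=\sum_{s\in U\cap W}b_s,\qquad B=\min\{b(S),\,b(V\setminus S)\}.$$
We denote by $y_K$ the restriction of $y$ to $K$. For an installation $z\in\mathbb Z_+^{K\times L}$ on the cut, let $c(z)=\sum_{e\in K}c_e(z)$, and define
$$F(S)=\{z\in\mathbb Z_+^{K\times L}: c(z)\ge B\},\qquad P(S)=\operatorname{conv}(F(S)).$$

We say that $Q$ is *complete across $S$* if any two terminals on opposite shores form a commodity in at least one direction.

**Proposition 4.1.** *If $B>0$ and $Q$ is complete across $S$, then $y_K\in F(S)$ for every $(\lambda,y)\in F$.*

*Proof.* Put $x_v=\sum_{e\in K}\lambda_v^e$. Let $s$ and $t$ minimize $x_v$ over $S\cap W$ and $W\setminus S$, respectively. By (7), $x_s+x_t\ge1$. Summing (6) over $K$ gives
$$c(y_K)\ \ge\ \sum_{v\in W}b_vx_v\ \ge\ b(S)\,x_s+b(V\setminus S)\,x_t\ \ge\ B.\qquad\square \tag{8}$$

## 5 Polyhedral Analysis

Consider an inequality with nonzero left hand side that is valid for a set $X$. A point of $X$ is *tight* if it satisfies the inequality with equality. We use the usual criterion: $\operatorname{conv}(X)$ is full-dimensional and the inequality defines one of its facets if and only if

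- some point of $X$ is not tight, and
- every linear equation satisfied by all tight points is a multiple of the inequality written as an equation.

When $P(S)$ is nonempty it is full-dimensional, because $F(S)$ is closed under adding facilities.

### 5.1 Facets from a Cut

Suppose that $B>0$. Exchanging the shores if necessary, we assume that $b(S)=B$. Fix an integer $M>b(V)$. The *extension* of $z\in F(S)$ is the point $(\lambda,y)$ given by
$$
\begin{aligned}
&y_e^l=z_e^l, &&\lambda_s^e=\begin{cases}c_e(z)/c(z)&\text{if } s\in S\\ 0&\text{if } s\notin S\end{cases} &&\text{for } e\in K,\\[2pt]
&y_e^l=M, &&\lambda_s^e=1 &&\text{for } e\notin K.
\end{aligned}\tag{9}
$$

**Proposition 5.1.** *Suppose that both shores are connected and $B>0$. The extension of every $z\in F(S)$ lies in $F'\subseteq F$. It has spare capacity on every edge outside $K$. If $c(z)>B$, it also has spare capacity on every $e\in K$ with $c_e(z)>0$.*

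*Proof.* The left hand side of (6) is $b(V)<M$ for $e\notin K$, and it is $\frac{B}{c(z)}\,c_e(z)$ for $e\in K$. This gives (6) and both claims about spare capacity.

Inequality (7) holds whenever $\delta(U)$ contains an edge outside $K$. Otherwise $U$ splits neither of the connected shores, so $U$ is itself a shore. Then exactly one of $s,t$ lies in $S$, and the left hand side of (7) is $\sum_{e\in K}c_e(z)/c(z)=1$. The bounds $0\le\lambda\le 1$ are clear. $\square$

**Theorem 1.** *Suppose that both shores are connected and $B>0$. Let $\beta z\ge\beta_0$ define a facet of $P(S)$, and assume that*
$$\text{for each } e\in K \text{ some tight } z\in F(S) \text{ has } c_e(z)>0 \text{ and } c(z)>B. \tag{10}$$
*Then $\beta y_K\ge\beta_0$ defines a facet of $P$ whenever it is valid for $P$. It is always valid if $Q$ is complete across $S$.*

*Proof.* The last assertion follows from Proposition 4.1.

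Let $\alpha\lambda+\gamma y=\gamma_0$ hold at all tight points of $F$. These include the extensions of the tight points of $F(S)$. By (10) and Proposition 5.1, each edge $e\in E$ has spare capacity at one of these extensions. Slightly increasing any $\lambda_s^e$ there keeps the point feasible and tight, so $\alpha=0$. Adding a facility on an edge outside $K$ also keeps it feasible and tight, so $\gamma$ vanishes outside $K$.

At the extensions, the equation now says that $\gamma_Kz=\gamma_0$ for every tight $z\in F(S)$. It is therefore a multiple of the facet equation $\beta z=\beta_0$. Finally, some $z\in F(S)$ is not tight, and neither is its extension. $\square$

This proves Theorem 2 of [3]. Its hypothesis is that
$$\text{for each } e\in K \text{ some tight } z\in F(S) \text{ has } c_e(z)>B, \tag{11}$$
which implies (10). When $Q$ is complete across $S$, Propositions 4.1 and 5.1 also show that $F(S)$ is the projection of both $F$ and $F'$ onto $y_K$. This is Proposition 5.3 of [3].

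**Remark 1.** In [3], the validity of $c(y_K)\ge B$ is used with no condition on $Q$. This is correct when all pairs of terminals communicate, as in the experiments there. For arbitrary $Q$, however, the validity proviso in Theorem 1 cannot be removed. Take the path $1,2,3,4$ with $Q=\{(1,2),(3,4)\}$, unit bandwidths, one facility type of capacity 3, and $S=\{1,2\}$. Then $B=2$, and $y_{23}\ge1$ defines a facet of $P(S)$ satisfying (11). Yet the middle edge needs no capacity. Theorem 1 covers every case in which the statement of [3] is true, since a facet defining inequality must be valid.

### 5.2 An Exact Characterization

The remaining results are not needed for Theorem 1. We first use a standard exchange argument to identify the facets that satisfy (11).

**Theorem 2.** *Suppose that both shores are connected, $B>0$, and $Q$ is complete across $S$. If $\beta z\ge\beta_0$ defines a facet of $P(S)$, the following are equivalent:*

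*(a) $\beta y_K\ge\beta_0$ defines a facet of $P$.*

*(b) $\beta z\ge\beta_0$ is not a positive multiple of $c(z)\ge B$, or of $c_e(z)\ge0$ for any $e\in K$.*

*(c) Condition (11) holds.*

*Proof.* Theorem 1 shows that (c) implies (a).

Assume (a). Since $F(S)\neq\emptyset$ and $B>0$, the cut is nonempty and $G$ is connected. At the point $\lambda\equiv1$, $y\equiv M$ of $F$, each coordinate can be increased on its own, so $P$ is full-dimensional. By (8), the equality $c(y_K)=B$ forces $\sum_{e\in K}\sum_{v\in W}b_v\lambda^e_v=B$. By (6), the equality $c_e(y)=0$ forces $\sum_{v\in W}b_v\lambda_v^e=0$. Each forced equation involves $\lambda$, because $b\ne0$. Hence neither inequality listed in (b) defines a facet of $P$, and (b) holds.

Assume (b), and let $e\in K$. Suppose first that the inequality is a positive multiple of some $z_g^l\ge0$. Then (b) implies $|L|\ge2$. Installing $M$ facilities of a type other than $l$ on $e$, and nothing else, gives the point required in (11).

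Otherwise, the facet is not defined by any of the inequalities $z_g^l\ge0$ or $c(z)\ge B$, so each of them is strict at some tight point. At a tight point with $z^l_g>0$, move one facility of type $l$ from $g$ to any $h\in K$. The result is in $F(S)$, so $\beta_h^l\ge\beta_g^l$. As $g$ and $h$ are arbitrary, $\beta_g^l$ does not depend on $g$. Now take a tight point with $c(z)>B$ and move all its facilities to $e$. The new point is tight and has capacity greater than $B$ on $e$. $\square$

### 5.3 Facets from a Single Edge

For completeness we also prove Theorem 1 of [3]. We use the same points as [3], but a dimension count for projections, in the spirit of [5, 11], gives both directions at once.

Let $F_e$ be the set of $(\lambda^e,y_e)\in\mathbb R_+^W\times\mathbb Z_+^L$ satisfying (6) for the edge $e$, and let $F'_e$ be its subset with $\lambda^e\le1$. Their convex hulls are $P_e$ and $P'_e$.

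**Theorem 3.** *Suppose that every cut separating the endpoints of a commodity contains an edge other than $e$. An inequality in $(\lambda^e,y_e)$ defines a facet of $P_e$ if and only if it defines a facet of $P$. The same holds for $P'_e$ and $P'$.*

*Proof.* Extend any point of $F_e$ by $\lambda^g\equiv1$ and $y_g\equiv M$ for all $g\ne e$. By the hypothesis, the result is in $F$. Thus $F_e$ is the projection of $F$, and the inequality is valid for both sets or for neither.

Let $k$ be the number of new coordinates. Each can be changed on its own without leaving $F$. Indeed, we may add a facility, or lower one $\lambda_s^g$ to zero, since the other endpoint of any commodity at $s$ keeps the value one. Hence the preimage in $F$ of any nonempty $X\subseteq F_e$ has affine dimension $\dim X+k$.

Apply this to $F_e$ and to its set of tight points. It follows that a nonempty face has the same codimension in $P_e$ as the corresponding face has in $P$. The construction preserves the bounds $\lambda\le1$, so it also applies to $F'_e$ and $F'$. $\square$

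## 6 General Demand Polyhedra

The conclusion of [3] asks whether its developments carry over to other uncertainty sets, such as the general polyhedral model of [6]. For the cut theorem they do.

Let $D$ be any nonempty bounded demand polyhedron as in Section 2. Let $F_D$ be the set of nonnegative $(\lambda,y)$ with $y$ integer that satisfy (3)–(5), and let $P_D=\operatorname{conv}(F_D)$. Let $\chi\in\{0,1\}^Q$ indicate the commodities with endpoints on opposite shores. In this section, $F(S)$ and $P(S)$ are defined using the worst-case traffic
$$B=\max\{\chi^Td: d\in D\}.$$

**Theorem 4.** *Suppose that both shores are connected and this value $B$ is positive. For arbitrary $Q$ and every facet of $P(S)$, statements (a), (b) and (c) of Theorem 2 are equivalent, with $P_D$ in place of $P$.*

*Proof.* By linear programming duality,
$$B=\min\{a^Tx: A^Tx\ge\chi,\ x\ge0\}.$$
Let $\mu$ attain this minimum. Since total demand is bounded on $D$, duality also gives $\nu\ge0$ with $A^T\nu\ge\mathbf 1$. Fix an integer $M>\max\{a^T\nu,B\}$.

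For $(\lambda,y)\in F_D$, the vector $x=\sum_{e\in K}\lambda^e$ satisfies $A^Tx\ge\chi$ by (4) and (5). Hence
$$c(y_K)\ge a^Tx\ge B, \tag{12}$$
so every inequality valid for $P(S)$ is valid for $P_D$.

Extend $z\in F(S)$ by taking $y$ as in (9) and
$$\lambda^e=\frac{c_e(z)}{c(z)}\,\mu\quad(e\in K),\qquad \lambda^e=\nu\quad(e\notin K).$$
This point satisfies (4). It satisfies (5) when $\delta(U)$ contains an edge outside $K$. Otherwise $U$ is a shore, and the left hand side of (5) is $(A^T\mu)_{st}\ge\chi_{st}=1$. The left hand side of (3) is $Bc_e(z)/c(z)$ on $K$ and $a^T\nu<M$ elsewhere. So the point is in $F_D$ and has spare capacity as in Proposition 5.1.

On an edge with spare capacity, we may add to $\lambda^e$ any sufficiently small vector of the cone $\{v\ge0:A^Tv\ge0\}$. This cone spans $\mathbb R^m$, since it contains $\nu+w$ for all sufficiently small $w\ge0$. With these perturbations the proof of Theorem 1 again gives $\alpha=0$, and the rest of that proof is unchanged. Thus (c) implies (a).

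The same perturbations and the addition of facilities, applied at the point with $\lambda^e=\nu$ for all $e$ and $y\equiv M$, show that $P_D$ is full-dimensional. By (12), $c(y_K)=B$ forces $a^Tx=B$. Also, $c_e(y)=0$ forces $a^T\lambda^e=0$, because $a^T\lambda^e\ge d^TA^T\lambda^e\ge0$ for any $d\in D$. Both forced equations involve $\lambda$, since $a^T\mu=B>0$ gives $a\neq0$. Thus (a) implies (b).

Finally, the proof that (b) implies (c) concerns only $P(S)$ and is unchanged. $\square$

In particular, Theorem 4 supplies the correct value of $B$ for the hose model when $Q$ is not complete across $S$.

## 7 Conclusion

We proved the cut facet theorem of Altın, Yaman and Pınar from one explicit solution, which loads all edges in use on the cut to the same fraction of their capacity. The same solution works for every nonempty bounded demand polyhedron. For a cut with connected shores and positive worst-case traffic, it shows exactly which facets of the associated knapsack cover polyhedron are facets of the full problem. We have not considered partitions into three or more parts.

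## References

[1] Y. K. Agarwal, k-Partition-based facets of the network design problem, *Networks*, 2006, 47, pp. 123-139.

[2] A. Altın, E. Amaldi, P. Belotti, and M. Ç. Pınar, Provisioning virtual private networks under traffic uncertainty, *Networks*, 2007, 49, pp. 100-115.

[3] A. Altın, H. Yaman, and M. Ç. Pınar, The robust network loading problem under polyhedral demand uncertainty: formulation, polyhedral analysis and computations, manuscript, Bilkent University, June 18, 2007. A revised version, with "hose" in place of "polyhedral" demand uncertainty in the title, appeared in *INFORMS Journal on Computing*, 2011, 23, pp. 75-89.

[4] A. Atamtürk and O. Günlük, Multi-commodity multi-facility network design, arXiv:1707.03810, 2017.

[5] E. Balas and M. Oosten, On the dimension of projected polyhedra, *Discrete Applied Mathematics*, 1998, 87, pp. 1-9.

[6] W. Ben-Ameur and H. Kerivin, Routing of uncertain traffic demands, *Optimization and Engineering*, 2005, 6, pp. 283-313.

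[7] N. Duffield, P. Goyal, A. Greenberg, P. Mishra, K. Ramakrishnan, and J. E. van der Merwe, A flexible model for resource management in virtual private networks, *Proceedings of ACM SIGCOMM*, 1999, pp. 95-108.

[8] J. A. Fingerhut, S. Suri, and J. S. Turner, Designing least-cost nonblocking broadband networks, *Journal of Algorithms*, 1997, 24, pp. 287-309.

[9] L. R. Ford and D. R. Fulkerson, Maximal flow through a network, *Canadian Journal of Mathematics*, 1956, 8, pp. 399-404.

[10] A. M. C. A. Koster, M. Kutschka, and C. Raack, Robust network design: formulations, valid inequalities, and computations, *Networks*, 2013, 61, pp. 128-149.

[11] M. Labbé and H. Yaman, Solving the hub location problem in a star-star network, *Networks*, 2008, 51, pp. 19-33.

[12] S. Mattia and M. Poss, A comparison of different routing schemes for the robust network loading problem: polyhedral results and computation, *Computational Optimization and Applications*, 2018, 69, pp. 753-800.

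[13] P. Mirchandani, Projections of the capacitated network loading problem, *European Journal of Operational Research*, 2000, 122, pp. 534-560.

[14] C. Raack, A. M. C. A. Koster, S. Orlowski, and R. Wessäly, On cut-based inequalities for capacitated network design polyhedra, *Networks*, 2011, 57, pp. 141-156.

[15] H. Yaman, The integer knapsack cover polyhedron, *SIAM Journal on Discrete Mathematics*, 2007, 21, pp. 551-572.
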